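\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\T}{\mathsf{T}}
\newcommand{\scrP}{\mathscr{P}}
\newcommand{\sfP}{\mathsf{P}}
\newcommand{\sfQ}{\mathsf{Q}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\dB}{d_{\mathrm{B}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Corrected and Elementary Information Bound\\ for Linear Auto-Regressive Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{ziemann} bounds the error of the maximum likelihood estimator in a Gaussian linear auto-regression by a universal multiple of a mutual information. We show that this bound is false as stated. We prove a corrected version, for every system and every hypothesis class containing it, from Jensen's inequality, a Gaussian integral and one derivative. The corrected multiplier is sharp up to a numerical factor. The original inequality follows for sufficiently stable systems, and the $1/n$ rate for finite classes survives without any stability.
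\end{abstract}

\section{Introduction}

How well can the matrix driving a linear recursion be recovered from one noisy trajectory? Non-asymptotic answers usually pass through a lower tail bound for the empirical covariance \citep{simchowitz}. \citet{ziemann} proposed a way around this step: control a distance between the laws of whole trajectories by a mutual information, and then convert that distance into a parameter error. \citet{shekhtman} take a related route when many trajectories are available, and \citet{chatzikiriakos} study maximum likelihood over a finite set of systems.

Let $n\ge2$ and let $W_1,\dots,W_n$ be independent standard Gaussian vectors in $\mathbb{R}^d$. Denote by $\sfP_A$ the law of the sequence $Z_1=W_1$, $Z_k=AZ_{k-1}+W_k$, and write this recursion as $Z_{1:n}=\bL_AW_{1:n}$. The data are drawn from $\sfP_\star=\sfP_{A_\star}$, and $\widehat\sfP=\sfP_{\widehat A}$ is a measurable maximum likelihood estimator (MLE) over a class $\scrP$ of such laws that contains $\sfP_\star$. Let $\MI=I(\widehat\sfP\parallel Z_{1:n})$ be the mutual information between the estimator and the data, so that $\MI\le\log|\scrP|$ for a finite class. Set
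\[
\Gamma_m=\sum_{i=1}^m\E Z_iZ_i^\T=\sum_{i=1}^m\sum_{k=1}^iA_\star^{k-1}(A_\star^{k-1})^\T,
\qquad
R_m(A)=\tr\big((A_\star-A)^\T(A_\star-A)\Gamma_m\big).
\]
Theorem 1.1 of \citet{ziemann}, multiplied through by $n$, asserts that
\begin{equation}\label{eq:claim}
\E R_n(\widehat A)\le 2\times10^4\,\MI .
\end{equation}

\emph{We do not prove \eqref{eq:claim} in this generality, because it is false.} For every $n\ge2$, two scalar hypotheses suffice to make the left side arbitrarily large while $\MI\le\log2$ (Proposition~\ref{prop:counter}). The original argument breaks at its display (4.2), which bounds an unbounded trace by $10^4$ times a squared total variation distance. The theorem of \citet{devroye} invoked there only controls a quantity truncated at $1$. There is also an index slip: that trace equals $R_{n-1}(A)$, not $R_n(A)$.

The inequality becomes true once the index is fixed and the constant is allowed to depend on
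\[
\Lambda_A=\|\bL_A^{-1}\bL_{A_\star}\|_{\mathrm{op}}^2,
\]
the squared gain from the true noise to the residuals of the model $A$.

\begin{theorem}\label{thm:main}
For every $A_\star$ and every class $\scrP$ containing $\sfP_\star$, the MLE satisfies
\begin{equation}\label{eq:main}
\E\left[\frac{R_{n-1}(\widehat A)}{C(\Lambda_{\widehat A})}\right]\le\MI,
\qquad\text{where}\quad
C(\lambda)=\frac{4(\lambda-1-\log\lambda)}{\log\frac{(1+\lambda)^2}{4\lambda}},\quad C(1)=8.
\end{equation}
The function $C$ is increasing, and $C(\lambda)\le4(1+\lambda)$ for $\lambda\ge1$. In particular, if $\Lambda_A\le\Lambda$ throughout the class, then $\E R_{n-1}(\widehat A)\le C(\Lambda)\,\MI$.
\end{theorem}

Four comments relate this to \eqref{eq:claim}. 1) Both changes are forced: $R_{n-1}$ cannot be replaced by $R_n$ in \eqref{eq:main}, and at no $\lambda\ge6$ can $C(\lambda)$ be lowered by more than a factor $45$ (Section~\ref{sec:counter}). 2) Inequality \eqref{eq:claim} holds exactly as printed for every class of contractions with $\|A_\star\|_{\mathrm{op}}\le0.98$. It holds with a constant independent of $n$ for every stable $A_\star$ and bounded class (Corollary~\ref{cor:printed}). 3) The main conclusion drawn from \eqref{eq:claim}, consistency at rate $\log|\scrP|/n$ without stability, remains true in probability for the squared Frobenius error (Corollary~\ref{cor:universal}). 4) The proof of Theorem~\ref{thm:main} is contained in Sections~\ref{sec:prelim}--\ref{sec:proof}. It keeps Ziemann's two-step plan but uses the Bhattacharyya distance, which is unbounded and can be computed exactly for Gaussians. This removes the theorem of \citet{devroye}, the passage from Hellinger distance to total variation, and the estimates that produced the Hellinger distance in the first place.

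\section{Information-Theoretic Preliminaries}\label{sec:prelim}

The Bhattacharyya distance between laws $\sfP,\sfQ$ with positive densities $p,q$ is $\dB(\sfP\parallel\sfQ)=-\log\int\sqrt{pq}$. It is finite, and nonnegative by Cauchy--Schwarz. If the law of $(X,Y)$ has a density $g$ with respect to $\sfP_X\otimes\sfP_Y$, then $I(X\parallel Y)=\E\log g(X,Y)$. Otherwise $I(X\parallel Y)=\infty$. We need only the easy half of the variational formula of \citet{donsker}, in the form below.

\begin{lemma}\label{lem:decouple}
Let $f\ge0$ be measurable, with $\E f(x,Y)\le1$ for each fixed $x$ and $f(X,Y)\ge1$ almost surely. Then $\E\log f(X,Y)\le I(X\parallel Y)$.
\end{lemma}

\begin{proof}
We may assume $I(X\parallel Y)<\infty$. By Jensen's inequality,
\[
\E\log f(X,Y)-I(X\parallel Y)\le\log\E\frac{f(X,Y)}{g(X,Y)}\le\log\int f\,\mathrm{d}(\sfP_X\otimes\sfP_Y)\le0.\qedhere
\]
\end{proof}

\section{Learning Generative Models in Bhattacharyya Distance}

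In this section $\scrP$ may be any family of laws with positive, jointly measurable densities. The only property of the MLE that we use is that its density satisfies $\widehat p(Z_{1:n})\ge p_\star(Z_{1:n})$. The next bound is known. It is the inequality of \citet{zhang} in the mutual information form of \citet{xu}, and it also follows from \citet[Theorem~1]{khribch} with $\alpha=1/2$ and the trajectory treated as one observation.

\begin{theorem}\label{thm:bhat}
If $\sfP_\star\in\scrP$, then $\E\,\dB(\widehat\sfP\parallel\sfP_\star)\le\MI$.
\end{theorem}

\begin{proof}
Let $f(\sfP,z)=e^{\dB(\sfP\parallel\sfP_\star)}\sqrt{p(z)/p_\star(z)}$. For fixed $\sfP$, the definition of $\dB$ gives $\E f(\sfP,Z_{1:n})=1$. At the MLE, $\log f(\widehat\sfP,Z_{1:n})\ge\dB(\widehat\sfP\parallel\sfP_\star)\ge0$. Now apply Lemma~\ref{lem:decouple}.
\end{proof}

\section{Proof of the Main Result}\label{sec:proof}

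We write $R_{n-1}$ and $\dB$ as sums over the same eigenvalues and compare them term by term, as is commonly done for $f$-divergences \citep{sason}. The summands are the nonnegative functions
\[
r(\lambda)=\lambda-1-\log\lambda
\qquad\text{and}\qquad
b(\lambda)=\frac14\log\frac{(1+\lambda)^2}{4\lambda},
\]
which satisfy $r=Cb$. Both vanish at $1$, and $r'(t)=1-1/t=4(1+t)\,b'(t)$. Thus $C(\lambda)$ is the average of $4(1+t)$ over the interval between $1$ and $\lambda$, with weight $|b'(t)|$. Hence $C$ is increasing, and $C(\lambda)\le4(1+\lambda)$ for $\lambda\ge1$.

Fix $A$, write $W=W_{1:n}$ and, following \citet{ziemann}, let $\bM=\bL_A^{-1}\bL_{A_\star}$. Let $\lambda_1,\dots,\lambda_{nd}$ be the eigenvalues of $\bM^\T\bM$, the largest of which is $\Lambda_A$. Since $\bL_A$ and $\bL_{A_\star}$ are triangular with unit diagonal, $\sum_j\log\lambda_j=0$.

The vector $\bM W=\bL_A^{-1}Z_{1:n}$ has blocks $W_1$ and $Z_k-AZ_{k-1}=W_k+(A_\star-A)Z_{k-1}$ for $2\le k\le n$. As $W_k$ is independent of $Z_{k-1}$,
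\begin{equation}\label{eq:risk}
R_{n-1}(A)=\E\|\bM W\|^2-nd=\sum_j(\lambda_j-1)=\sum_jr(\lambda_j).
\end{equation}
The density of $\sfP_A$ is $p_A(z)=(2\pi)^{-nd/2}e^{-\|\bL_A^{-1}z\|^2/2}$. A Gaussian integral in an eigenbasis of $\bM^\T\bM$ therefore gives the classical formula \citep{kailath}
\begin{equation}\label{eq:bhat}
\dB(\sfP_A\parallel\sfP_\star)=-\log\E\,e^{(\|W\|^2-\|\bM W\|^2)/4}=\frac12\sum_j\log\frac{1+\lambda_j}{2}=\sum_jb(\lambda_j).
\end{equation}
Since $r(\lambda_j)=C(\lambda_j)b(\lambda_j)\le C(\Lambda_A)b(\lambda_j)$, we obtain $R_{n-1}(A)/C(\Lambda_A)\le\dB(\sfP_A\parallel\sfP_\star)$ for every $A$. Put $A=\widehat A$ and apply Theorem~\ref{thm:bhat}. \hfill$\blacksquare$

\section{Necessity of the Corrections}\label{sec:counter}

One family of examples both refutes \eqref{eq:claim} and shows that \eqref{eq:main} is nearly tight.

\begin{proposition}\label{prop:counter}
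Let $d=1$, $A_\star=a\ge1$ and $\scrP=\{\sfP_a,\sfP_0\}$, so that $\MI\le\log2$.
\begin{enumerate}
\item[(a)] For every $n\ge2$, we have $\E R_n(\widehat A)\ge\E R_{n-1}(\widehat A)\ge e^{-3n}a^{n-1}$.
\item[(b)] If $a=1$, then $\E R_{n-1}(\widehat A)\ge\frac{n(n-1)}{6n+2}\,\MI$.
\item[(c)] If $n=2$ and $a\ge2$, the left side of \eqref{eq:main} is at least $\MI/45$. As $a$ ranges over $[2,\infty)$, the gain $\Lambda_0$ of the wrong hypothesis takes every value in $[6,\infty)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Consider the box of trajectories with $0<(-1)^kz_k<1/a$ for $k<n$ and $0<(-1)^nz_n<1$. Its volume is $a^{-(n-1)}$. On it the signs alternate, so $|z_k|<|z_k-az_{k-1}|\le2$ for $k\ge2$, while $|z_1|\le1$. Hence $p_0(z)>p_a(z)\ge(e^{-2}/\sqrt{2\pi})^n\ge e^{-3n}$ on the box, and
\[
\varepsilon:=\sfP_\star(\widehat A=0)\ge e^{-3n}a^{-(n-1)}.
\]
Now $\E R_{n-1}(\widehat A)=\varepsilon R_{n-1}(0)$ and $R_{n-1}(0)=a^2\Gamma_{n-1}\ge a^{2(n-1)}$, which gives (a).

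The mutual information is at most the entropy of $\widehat A$, so
\begin{equation}\label{eq:entropy}
\MI\le\varepsilon\log(e/\varepsilon)\le\varepsilon\big(1+3n+(n-1)\log a\big).
\end{equation}
For $a=1$ we have $R_{n-1}(0)=n(n-1)/2$, and (b) follows.

For (c), take $A=0$. Then $\bM=\left[\begin{smallmatrix}1&0\\a&1\end{smallmatrix}\right]$, so $\Lambda_0+1/\Lambda_0=2+a^2$, which gives the stated range. Moreover $r(\Lambda_0)\le R_1(0)=a^2$ by \eqref{eq:risk}, and $4b(\Lambda_0)=\log(1+a^2/4)\ge\log a$. The left side of \eqref{eq:main} is therefore $\varepsilon a^2b(\Lambda_0)/r(\Lambda_0)\ge\frac{\varepsilon}{4}\log a$. On the other hand, \eqref{eq:entropy} gives $\MI\le\varepsilon(7+\log a)\le\frac{45\varepsilon}{4}\log a$ for $a\ge2$.
\end{proof}

Letting $a\to\infty$ in (a) refutes \eqref{eq:claim} for every $n\ge2$ and any constant, even with $\log|\scrP|$ in place of $\MI$. Letting $n\to\infty$ in (b) refutes it for the random walk with a fixed class.

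When $n=2$, the matrix $\bM$ depends only on $A_\star-A$. Shifting both hypotheses by the same amount thus leaves $\varepsilon$, the gains and $R_1$ unchanged. Shifting to $A_\star=0$ shows that stability alone does not rescue \eqref{eq:claim}. Shifting to infinity makes $\Gamma_2=2+A_\star^2$ unbounded, so \eqref{eq:main} fails with $R_n$ in place of $R_{n-1}$.

\section{Consequences for Parameter Recovery}

We first return to the original error $R_n$.

\begin{corollary}\label{cor:printed}
Suppose that $\|A\|_{\mathrm{op}}\le D$ throughout the class, and let $s=\sum_{k=0}^{n-1}\|A_\star^k\|_{\mathrm{op}}$. Then
\[
\E R_n(\widehat A)\le\big(2+\|A_\star^{n-1}\|_{\mathrm{op}}^2\big)\,C\big((1+D)^2s^2\big)\,\MI.
\]
The multiplier is bounded in $n$ if $A_\star$ has spectral radius below $1$. If $D=1$ and $\|A_\star\|_{\mathrm{op}}\le0.98$, then \eqref{eq:claim} holds.
\end{corollary}

\begin{proof}
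Summing over block diagonals gives $\|\bL_A^{-1}\|_{\mathrm{op}}\le1+D$ and $\|\bL_{A_\star}\|_{\mathrm{op}}\le s$. Since $\Gamma_{n-1}\succeq I_d$,
\[
\Gamma_n=\Gamma_{n-1}+\E Z_{n-1}Z_{n-1}^\T+A_\star^{n-1}(A_\star^{n-1})^\T\preceq\big(2+\|A_\star^{n-1}\|_{\mathrm{op}}^2\big)\Gamma_{n-1}.
\]
Theorem~\ref{thm:main} now gives the bound. In the last case $s\le50$, so the multiplier is at most $3C(10^4)\le12\times10^4/\log2500<2\times10^4$.
\end{proof}

Universal constants are also available, with no assumption on stability or boundedness, if the error is placed inside a logarithm.

\begin{corollary}\label{cor:universal}
For every $A_\star$ and every class containing $\sfP_\star$,
\[
\E\log\Big(1+\tfrac14R_{n-1}(\widehat A)\Big)\le4\,\MI
\qquad\text{and}\qquad
\E\log\Big(1+\tfrac14\|A_\star-\widehat A\|_F^2\Big)\le\frac{2\,\MI}{n-1}.
\]
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:bhat} it suffices to bound $\dB=\dB(\sfP_A\parallel\sfP_\star)$ from below for fixed $A$. We have $e^{4b(\lambda)}=1+\frac14\big(r(\lambda)+r(1/\lambda)\big)\ge1+\frac14r(\lambda)$. Multiplying over the eigenvalues and using \eqref{eq:risk} and \eqref{eq:bhat} gives $e^{4\dB}\ge1+\frac14R_{n-1}(A)$, which proves the first bound.

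For the second, let $\Delta=A_\star-A$ and $\bar A=(A+A_\star)/2$. By the parallelogram law,
\[
e^{-\dB}=\int\sqrt{p_Ap_\star}=\int\prod_{i=1}^{n-1}e^{-\|\Delta z_i\|^2/8}\,\mathrm{d}\sfP_{\bar A}(z).
\]
Under $\sfP_{\bar A}$, each state is Gaussian with identity covariance given the past. For $\xi\sim N(\mu,1)$ and $t\ge0$,
\[
\E e^{-t\xi^2/8}=(1+t/4)^{-1/2}e^{-t\mu^2/(8+2t)}\le(1+t/4)^{-1/2}.
\]
Diagonalizing $\Delta^\T\Delta$, we see that each factor in the product has conditional expectation at most $\det(I_d+\frac14\Delta^\T\Delta)^{-1/2}\le(1+\frac14\|\Delta\|_F^2)^{-1/2}$. Integrating out the states from last to first yields $\dB\ge\frac{n-1}{2}\log(1+\frac14\|\Delta\|_F^2)$.
\end{proof}

For a finite class, apply Markov's inequality to the second bound and use $e^x-1\le2x$ on $[0,1]$. Whatever $A_\star$ is, if $n-1\ge2\delta^{-1}\log|\scrP|$, then with probability at least $1-\delta$,
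\[
\|A_\star-\widehat A\|_F^2\le\frac{16\log|\scrP|}{\delta\,(n-1)}.
\]

\end{document}
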